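\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\algo}{\texttt{STRL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}^*}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Posterior Coreset Construction with Bayesian Surprise:\\
The Optimal Regret--Memory Trade-off\\ for Model-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian agent with a nonlinear model generally has to keep its past trajectories in order to represent its posterior. Coreset methods discard some of them, and it has been unclear how much regret this must cost. We characterize the cost for episodic problems in which an unknown feature map, one of $N$ candidates, sends the context of each episode to an MDP in a known but arbitrary class. (i) We give an agent that stores at most $M$ episodes, keeping an episode when it moves the posterior by more than $(\log N)/M$ in KL divergence. Its Bayes regret is bounded by the value $\cR$ of a one-episode optimization problem. (ii) We prove that every agent with the same memory, whatever its representation, has worst-case regret at least $\cR/2-o(1)$ once $\log N$ is enlarged by a factor $O(B)$. Here $B$ is constant for bounded likelihood ratios and logarithmic for finite MDP classes. (iii) We evaluate the trade-off up to constants in two families. For a control problem with additive noise, the optimal regret over $K$ episodes is $\Theta(\sqrt{K\log N/\cF(M/K)})$, where $\cF(q)$ is the Fisher information carried by the fraction $q$ of noise values with the largest score. The tail of the score therefore determines how much any compression scheme can achieve.
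\end{abstract}

\section{Introduction}

A model-based reinforcement learning (RL) agent fits a model of a Markov decision process (MDP) to its experience and plans with that model. Posterior sampling for RL (PSRL) \cite{orvr} is the standard Bayesian method of this kind, and its regret is by now well understood. Bounds are available for classes of bounded eluder dimension \cite{ovr}, for linear features with Gaussian noise \cite{fan}, and for Gaussian process dynamics \cite{flynn}. In tabular problems PSRL attains the minimax leading rate under arbitrary priors \cite{goo}. All of these results use the exact posterior, which for a general nonlinear model depends on the entire history.

Chakraborty et al.\ \cite{ksrl} asked whether regret can be traded against the size of this representation when no feature map is given in advance. Their algorithm KSRL thins the history with a kernelized Stein discrepancy. For a fixed horizon and $K$ episodes, they state regret of order $K^{1-\alpha/2}$ with a coreset of order $K^{(1+\alpha)/2}$. They give no lower bound. Their work therefore leaves open whether any trade-off is forced, which data should be kept, and whether a sketch or a trained network could do better than a coreset.

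Lower bounds against arbitrary representations come from complexity theory. Raz \cite{raz} showed that learning an $n$-bit parity requires $\Omega(n^2)$ bits or exponentially many samples, and Garg, Raz and Tal \cite{grt} extended this to a broad class of problems. For labels with bias $\epsilon$, Garg, Kothari, Liu and Raz \cite{gklr} proved the bound $\Omega(n^2/\epsilon)$ and conjectured $\Omega(n^2/\epsilon^2)$. Two recent preprints establish that conjecture \cite{lpn1,lpn2}. These results concern passive streams of labelled examples. Memory--regret trade-offs are also known for particular online problems, such as prediction with experts \cite{peng} and batched Lipschitz bandits \cite{lyu}. In RL the agent chooses which evidence to collect, pays for it in regret, and sees trajectories whose value as evidence varies widely. This leads to the following question.

\emph{For an arbitrary class of dynamics and an unknown feature map, what is the least regret achievable with a given amount of memory, and what should that memory contain?}

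We answer it when the feature map acts on a context drawn at the start of each episode. Define the \emph{surprise} of an episode to be the KL divergence of the updated posterior from the previous one. With $N$ candidate feature maps and room for $M$ episodes, the effect of limited memory is that an episode of surprise $i$ is worth only $(i-(\log N)/M)_+$ nats. Making this substitution in the usual balance of regret and information gives both an upper and a lower bound. Our contributions are the following; see also Table~\ref{tab:intro}.
\begin{list}{$\rhd$}{\leftmargin=0.2in \itemsep=0in}
\item We give an agent, Surprise Thinning for RL (\algo), that never carries more than $M$ episodes and acts on the exact posterior given its memory (Lemma~\ref{lem:upper}). It needs no smoothness, conjugacy or linearity.
\item We prove a lower bound against all bounded-memory agents (Lemma~\ref{lem:lower}). It allows adaptive exploration, arbitrary observation laws, unbounded likelihood ratios and exact storage of real-valued data. This is the main technical result.
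\item We deduce one formula for the regret--memory trade-off of every class of dynamics, up to a factor $2$ in regret and a factor $O(B)$ in $\log N$ (Theorem~\ref{thm:main}).
\item We show that $K^\alpha$ stored episodes suffice for regret of order $K^{1-\alpha/2}$ under a bounded information ratio, and that this is tight (Corollary~\ref{cor:ratio}). For additive noise we find the whole trade-off curve in terms of the score function (Corollary~\ref{cor:score}).
\end{list}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Setting & Reference & Bayes regret & Coreset size & Memory lower bound\\
\hline\hline
Eluder dimension & PSRL \cite{ovr} & $K^{1/2}$ & $K$ & no\\ \hline
Smooth densities & KSRL, as stated in \cite{ksrl} & $K^{1-\alpha/2}$ & $K^{(1+\alpha)/2}$ & no\\ \hline
Information ratio & Corollary~\ref{cor:ratio} & $K^{1-\alpha/2}$ & $K^{\alpha}$ & yes\\ \hline
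Any local class & Theorem~\ref{thm:main} & $\cR(K,N,M)$ & $M$ & yes\\ \hline
\end{tabular}
\caption{Regret and coreset size, for $\alpha\in(0,1]$. The first three rows show only the power of $K$. The assumptions differ between rows.}
\label{tab:intro}
\end{table}

\section{Problem Formulation}

Fix a horizon $H$, a finite action set $\cA$ and a standard Borel state space, for example $\mathbb R^d$. A \emph{local class} $\cU$ is any set of MDPs on these spaces. A policy $\pi$ may be randomized and may depend on the history within an episode. For $\mu\in\cU$, let $V_\mu^\pi$ be the expected total reward and $V_\mu^*$ its optimum. We scale rewards so that
\[
\Delta(\mu,\pi):=V_\mu^*-V_\mu^\pi\in[0,1].
\]
Logarithms are natural unless marked otherwise.

A \emph{problem of size $N$} consists of a distribution of contexts $x$, a family of feature maps $f_\theta:x\mapsto f_\theta(x)\in\cU$ indexed by a set $\Theta$ of size $N$, and a prior on $\Theta$. Each map is measurable and has finite range. One may think of a network with $\log_2N$ bits of weights that outputs the parameters of a transition model. The agent knows the problem, but not the index $\theta$, which is drawn once from the prior.

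In episode $k=1,\dots,K$ the agent sees a fresh independent context $x_k$ and chooses a policy $\pi_k$. It then observes a trajectory $\zeta_k$ of states, actions and rewards from the MDP $f_\theta(x_k)$. With a constant context, this is ordinary Bayesian RL over $N$ models.

\paragraph{Bayes Regret under a Memory Budget:}
An \emph{$M$-agent}, for an integer $M\ge1$, carries from one episode to the next only a memory $W_k$ with two parts:
\begin{itemize}
\item a dictionary $\cD_k$ of at most $M$ records $(j,x_j,\zeta_j)$, stored exactly, with $\cD_k\subseteq\cD_{k-1}\cup\{(k,x_k,\zeta_k)\}$ and $\cD_0=\emptyset$;
\item a register with at most $N^M$ values, that is, $M\log_2N$ bits, which it may use in any way.
\end{itemize}
The policy $\pi_k$ is a measurable function of $(k,W_{k-1},x_k)$, and $W_k$ is a measurable function of $(k,W_{k-1},x_k,\zeta_k)$. Both may also use an independent random seed. As in \cite{raz,grt}, the seed, the computation and the scratch space within an episode are free. The definition covers every rule for selecting a coreset. It also covers every sketch, ensemble or network that fits in the register. We study
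\[
\Reg(K,N,M):=\sup_{\text{problems of size }N}\ \inf_{M\text{-agents}}\ \E\sum_{k=1}^K\Delta(f_\theta(x_k),\pi_k).
\]

\section{Proposed Approach}

\subsection{Posterior Coreset Construction via Surprise}

A \emph{belief} $\nu$ is a finitely supported distribution on $\cU$. We write $|\nu|$ for its number of atoms and $\nu(\phi)$ for the mean of a function $\phi$. Let $p_\mu(\zeta)$ be the likelihood of a trajectory under $\mu$, with the action probabilities omitted (Appendix~\ref{app:background}). The likelihood ratio and the surprise of $\zeta$ are
\begin{equation}\label{eq:surprise}
L_\zeta(\mu):=\frac{p_\mu(\zeta)}{\sum_{\mu'}\nu(\mu')p_{\mu'}(\zeta)},\qquad
i_\nu(\zeta):=\KL\big(\nu(\cdot\mid\zeta)\,\|\,\nu\big)=\nu(L_\zeta\log L_\zeta).
\end{equation}
Draw $\mu\sim\nu$ and run $\pi$ in $\mu$. The expected regret and the \emph{net information at price $\tau\ge0$} are
\[
\Delta(\nu,\pi):=\E\,\Delta(\mu,\pi),\qquad I_\tau(\nu,\pi):=\E\,(i_\nu(\zeta)-\tau)_+ .
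\]
Thus $I_0$ is the mutual information between $\mu$ and $\zeta$. The quantity that governs the trade-off is
\begin{equation}\label{eq:R}
\cR(K,N,M):=\inf_{\gamma\ge0}\Big\{K\sup_{|\nu|\le N}\inf_\pi\big[\Delta(\nu,\pi)-\gamma\, I_{(\log N)/M}(\nu,\pi)\big]+\gamma\log N\Big\}.
\end{equation}
It involves a single episode in the local class. Contexts, feature maps and memory states do not appear in it.

Algorithm~\ref{alg:main} takes as input a \emph{decision rule}, that is, a measurable map $\nu\mapsto\pi(\nu)$. To attain \eqref{eq:R}, the rule approximately minimizes $\Delta-\gamma I_\tau$. Another choice is \emph{posterior sampling}, which draws $\tilde\mu\sim\nu$ and follows an optimal policy of $\tilde\mu$.

\begin{algorithm}[t]
\caption{Surprise Thinning for RL (\algo)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $M$ and decision rule $\pi(\cdot)$. Set $\tau=(\log N)/M$, $\cD=\emptyset$ and register $k_0=0$.
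\FOR{episodes $k=1$ to $K$}
\STATE \textbf{Reconstruct} $\rho_{k-1}$, the conditional law of $\theta$ given $W_{k-1}=(\cD,k_0)$.
\STATE \textbf{Observe} $x_k$, and let $\nu_k$ be the law of $f_\theta(x_k)$ for $\theta\sim\rho_{k-1}$.
\STATE \textbf{Execute} $\pi_k=\pi(\nu_k)$ with fresh randomness, and observe $\zeta_k$.
\STATE \textbf{Thin:} add $(k,x_k,\zeta_k)$ to $\cD$ if $i_{\nu_k}(\zeta_k)>\tau$, and discard it otherwise.
\STATE \textbf{Flush:} if $|\cD|>M$, set $\cD=\emptyset$ and $k_0=k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Reconstructing the Posterior:}
The decision to discard depends on the data, so the likelihood of the retained episodes alone would give a biased posterior. Step 3 corrects for this. It starts from the law of $\theta$ given that a flush occurred at time $k_0$, or from the prior if $k_0=0$. This law depends only on $k_0$ and the known problem. It then replays episodes $k_0+1,\dots,k-1$. A retained episode $j$ multiplies the weight of $\theta$ by $p_{f_\theta(x_j)}(\zeta_j)$. A discarded episode multiplies it by the probability, under $\theta$, that an agent with posterior $\rho_{j-1}$ discards its next episode.

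Several ingredients are borrowed. The term Bayesian surprise is from \cite{itti}. Related tests are used to sparsify kernel methods \cite{csato,liu}, and censoring of uninformative observations is classical in distributed detection \cite{rago}. At price zero, \eqref{eq:R} is a Bayesian form of the decision-estimation bound of Foster et al.\ \cite{dec}, closely related to the information ratio of Russo and Van Roy \cite{rvr}. What we add is the price $(\log N)/M$ and the proof that no other use of memory avoids it.

\section{Bayesian Regret Analysis}

The first lemma bounds the net information that \algo{} collects.

\begin{lemma}[Information budget]\label{lem:upper}
For every problem of size $N\ge K+1$ and every decision rule, \algo{} is an $M$-agent. Its Bayes regret equals $\sum_k\E\,\Delta(\nu_k,\pi_k)$, and
\[
\sum_{k=1}^K\E\,I_{(\log N)/M}(\nu_k,\pi_k)\le\log N .
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}. A flush loses at most $\log N$ nats, and this loss is shared among more than $M$ retained episodes.

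For the converse, call a family of feature maps \emph{pairwise independent with marginal $\nu$} if, for a random context $x$ and all $\theta\ne\theta'$, the pair $(f_\theta(x),f_{\theta'}(x))$ has law $\nu\otimes\nu$. Such families exist for every $\nu$ and $N$. One neuron with $\lceil\log_2N\rceil$ binary weights and a periodic activation suffices (Appendix~\ref{app:background}). Put
\[
B(\nu):=\max\Big\{1,\ \log\min\big\{\textstyle\sup_{\zeta,\mu}L_\zeta(\mu),\ K^3|\nu|\big\}\Big\}.
\]

\begin{lemma}[Lower bound for every representation]\label{lem:lower}
There is an absolute constant $C$ with the following property. Let $K\ge2$ and $n\ge\log(2K|\cA|^H)$, and let $\nu$ be a belief with $|\nu|\le e^n$. Suppose that $\delta,\gamma\ge0$ satisfy
\begin{equation}\label{eq:hard}
\Delta(\nu,\pi)\ge\delta+\gamma\, I_{n/M}(\nu,\pi)\qquad\text{for all }\pi .
\end{equation}
Take any pairwise independent family with marginal $\nu$ and size $N\ge e^{CB(\nu)n}$, with the uniform prior. Then every $M$-agent has Bayes regret at least $\min\{K\delta,\gamma n\}-3/K$.
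\end{lemma}

The proof is in Appendix~\ref{app:lower}. It shows that the memory is useless for predicting $f_\theta$ on a fresh context until the agent has collected $n$ nats of net information. The ordinary information seen by then can be far larger than $\log N$. The two lemmas give the main result.

\begin{theorem}[Regret and memory trade-off]\label{thm:main}
Let $\cU$ be any local class, and let $K\ge2$, $M\ge1$ and $N\ge2K|\cA|^H$. Put $B=\sup_{|\nu|\le N}B(\nu)$. For every integer $N'\ge N^{CB}$,
\[
\Reg(K,N,M)\ \le\ \cR(K,N,M)\ \le\ 2\,\Reg(K,N',M)+\frac6K .
\]
\algo{} attains the left inequality to any desired accuracy.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Remark 1 (The gap).}
The two sides differ by a factor $2$ in regret and a factor $O(B)$ in $\log N$. If trajectory likelihoods in $\cU$ have bounded ratios, then $B=O(1)$. For finite $\cU$ we have $B\le\log(K^3|\cU|)$, and in all cases $B\le4\log N$. Lemma~\ref{lem:lower} needs $B(\nu)$ only for the hard belief. For this reason both corollaries below are tight up to constants, although their likelihood ratios can be unbounded.

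\paragraph{Remark 2 (Frequentist regret).}
Because the seed is free, the vectors in $\mathbb R^\Theta$ of expected regrets of $M$-agents form a convex set. By the minimax theorem, $\Reg$ is unchanged if the average over a prior is replaced by the maximum over $\theta$. Theorem~\ref{thm:main} therefore also describes frequentist minimax regret.

\paragraph{Remark 3 (Noisy parity).}
Nonzero parities are pairwise independent, and a label with bias $\epsilon$ has surprise $O(\epsilon^2)$. In this case Lemma~\ref{lem:lower} gives a prediction form of the $\Omega(\log^2N/\epsilon^2)$ memory bound. That bound is due to \cite{lpn1,lpn2}, and we do not claim it as new. In that problem every observation is equally informative, so there is no question of what to collect or what to keep. Our proof does not use those papers.

\section{Examples}

We first treat the setting closest to \cite{ksrl}. Both corollaries are proved in Appendix~\ref{app:examples}.

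\begin{corollary}[Bounded information ratio]\label{cor:ratio}
Suppose that posterior sampling satisfies $\Delta(\nu,\pi(\nu))^2\le\Gamma I_0(\nu,\pi(\nu))$ for all beliefs on $\cU$. Then \algo{} with posterior sampling has Bayes regret at most
\[
K\sqrt{\Gamma\log N\,(1/K+1/M)}
\]
on every problem of size $N\ge K+1$. If $\cU$ is the class of Bernoulli bandits with $A\ge2$ arms, $K\ge8$, $M\le K$ and $\log N\ge C\log(2KA)$, then
\[
\Reg(K,N,M)=\Theta\Big(K\min\Big\{1,\sqrt{A\log N/M}\Big\}\Big).
\]
\end{corollary}

Thus $M=K^\alpha$ gives regret $O(\sqrt{\Gamma\log N}\,K^{1-\alpha/2})$, and no representation improves on this in general. Thinning does better when a few observations carry much of the information, as the next example shows.

Let $H=1$ and $\cA=\{-1,1\}$. A local model is a drift $\mu\in[-1/4,1/4]$. Action $a$ produces the displacement $a(\mu+\xi)$, which is observed and is also the reward. The noise $\xi$ has an even density $\varphi$ that is nonincreasing on $[0,\infty)$. We assume that $\sqrt\varphi$ is absolutely continuous and that the score $\sigma=\varphi'/\varphi$ satisfies $\E\,\sigma(\xi)^2<\infty$. Put
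\[
\bar\Phi(t):=\Pr(\xi>t),\qquad
\cF(q):=\sup\big\{\E[\sigma(\xi)^2\one_{\xi\in E}]:\ \Pr(\xi\in E)\le q\big\}.
\]
Call the noise \emph{regular} if $\bar\Phi(1/4)>0$ and, for some constant $c_\varphi$,
\begin{equation}\label{eq:regular}
\bar\Phi(t)\,\cF(\bar\Phi(t))\le c_\varphi\,\varphi(t)^2\qquad\text{for all }t\ge1/4 .
\end{equation}

\begin{corollary}[The score determines the trade-off]\label{cor:score}
For regular noise there is a constant $C_\varphi$ such that, whenever $\log N\ge C\log(4K)$ and $C_\varphi\log N\le M\le K$,
\[
\Reg(K,N,M)=\Theta\left(\sqrt{\frac{K\log N}{\cF(M/K)}}\right).
\]
The implied constants depend only on $\varphi$. \algo{} with posterior sampling attains this rate. The lower bound does not need regularity.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Noise & Order of $\cF(q)$ & Order of the optimal regret\\ \hline\hline
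Logistic & $q$ & $K\sqrt{\log N/M}$\\ \hline
Gaussian & $q\log(e/q)$ & $K\sqrt{\log N/(M\log(eK/M))}$\\ \hline
$\varphi(\xi)\propto(1-\xi^2)_+^\beta$, $\beta>1$ & $q^{(\beta-1)/(\beta+1)}$ & $\sqrt{K\log N}\,(K/M)^{(\beta-1)/(2\beta+2)}$\\ \hline
\end{tabular}
\caption{The trade-off for three regular noise laws.}\label{tab:noise}
\end{table}

Since $\cF(q)\to0$ as $q\to0$, matching the full-memory regret up to a constant requires $M=\Omega(K)$ for each of these laws. Below that budget their behavior differs (Table~\ref{tab:noise}). With Gaussian noise, the best possible compression saves only a logarithmic factor of memory over the logistic case. With the last family it saves a polynomial factor, and every exponent of $K/M$ in $(0,1/2)$ occurs.

\section{Conclusions}

When the feature map is unknown, a coreset of the most surprising episodes is a minimax-optimal use of memory, up to the factors in Theorem~\ref{thm:main}. The resulting regret is given by the one-episode formula \eqref{eq:R}.

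The result has three limits. It is a worst case over feature families, and structured families such as linear ones can need much less memory. The lower bound uses features of a context that is redrawn in each episode. Finally, \algo{} limits what is stored between episodes but is not computationally efficient in general. We also leave open how far the factor $B$ can be reduced.

\appendix
\section*{\centering Appendix}

\section{Background}\label{app:background}

\paragraph{Likelihoods.}
Write $\zeta=(o_0,a_1,o_1,\dots,a_H,o_H)$, where $o_0$ is the initial state and $o_h$ is a reward together with the next state. Only finitely many local models occur in a belief or a problem. Their kernels have jointly measurable densities with respect to their average, and $p_\mu(\zeta)$ is the product of these densities along $\zeta$. We set $L_\zeta\equiv1$ if the denominator in \eqref{eq:surprise} vanishes. Then $\nu(L_\zeta)=1$ and $L_\zeta(\mu)\le1/\nu(\mu)$.

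Let $P_\mu^\pi$ be the law of the trajectory, and let $P_\nu^\pi=\sum_\mu\nu(\mu)P^\pi_\mu$. For every policy $\pi$ and every atom $\mu$ of $\nu$, we have $dP_\mu^\pi/dP_\nu^\pi=L_\zeta(\mu)$.

Under $P_\nu^\pi$, the conditional law of $o_h$ given the earlier observations and actions does not depend on $\pi$. We may therefore generate $o_h$ as a fixed measurable function of that history and an independent uniform variable. Hence
\begin{equation}\label{eq:noise}
\zeta=\zeta(\omega,\mathbf a),
\end{equation}
where $\omega$ is uniform on $[0,1]^{H+1}$ and $\mathbf a\in\cA^H$ is the sequence of actions taken. Given $\omega$, at most $|\cA|^H$ trajectories are possible, whatever the policy.

\paragraph{Pairwise independent features.}
Let $d=\lceil\log_2N\rceil$, let $\Theta\subseteq\{0,1\}^d$ have size $N$, and let $x=(x^0,\dots,x^d)$ be uniform on $[0,1)^{d+1}$. Put $u_\theta=x^0+\sum_{j\ge1}\theta_jx^j\bmod1$. Then $u_\theta$ is uniform and independent of $(x^1,\dots,x^d)$. For $\theta'\ne\theta$, the difference $u_{\theta'}-u_\theta\bmod1$ is a function of $(x^1,\dots,x^d)$ and is uniformly distributed. So $u_\theta$ and $u_{\theta'}$ are independent and uniform. Partition $[0,1)$ into intervals of lengths $\nu(\mu)$, and let $f_\theta(x)$ be the model whose interval contains $u_\theta$.

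\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

The register takes at most $K+1\le N$ values, so \algo{} is an $M$-agent. The context $x_k$ is independent of $(\theta,W_{k-1})$. Given $(W_{k-1},x_k)$, the model $f_\theta(x_k)$ therefore has law $\nu_k$. This proves the formula for the regret.

Let $i_k=i_{\nu_k}(\zeta_k)$, and let $W_k'$ be the memory after step 6 and before step 7. It determines $W_{k-1}$. Retention is a function of $(W_{k-1},x_k,\zeta_k)$. So if the episode is retained, the law of $\theta$ given $W_k'$ is $\rho_{k-1}(\theta)L_{\zeta_k}(f_\theta(x_k))$, where $L$ is formed from $\nu_k$. The KL divergence of this law from $\rho_{k-1}$ is $i_k$. If the episode is discarded, the corresponding divergence is nonnegative. Writing $\Ent$ for conditional Shannon entropy, we obtain
\[
\Ent(\theta\mid W_{k-1})-\Ent(\theta\mid W_k')\ge\E[i_k\one_{i_k>\tau}].
\]
The memory $W_k$ shows whether a flush occurred at time $k$, and it equals $W_k'$ if none did. Hence
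\[
\Ent(\theta\mid W_k)\le\Ent(\theta\mid W_k')+\log N\cdot\Pr(\text{flush at }k).
\]
The number of flushes is at most $M^{-1}\sum_k\one_{i_k>\tau}$. Summing over $k$ gives
\[
\sum_k\E[i_k\one_{i_k>\tau}]\le\log N+\tau\sum_k\Pr(i_k>\tau),
\]
that is, $\sum_k\E(i_k-\tau)_+\le\log N$. Finally, $\E[(i_k-\tau)_+\mid W_{k-1},x_k]=I_\tau(\nu_k,\pi_k)$. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

We compare the true process with a null process in which the trajectories do not depend on $\theta$. The aim is to show that the likelihood of the memory stays flat as a function of $\theta$. Truncating large values and isolating rare atypical samples follow \cite{raz,grt}. We replace the progress function used there by a test function that is carried backward in time. At an atypical step, this function is multiplied either by a scalar or by a function of the sample with norm below one. The memory budget limits the number of steps of the first kind, and Claim~\ref{cl:product} controls the second kind.

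By conditioning on the seed, we may assume that the agent and its policies are deterministic. Write $B=B(\nu)$, $\tau=n/M$, and $\av G=N^{-1}\sum_\theta G(\theta)$. Let $C_0\ge4$ be the absolute constant of Claim~\ref{cl:mult}, and put
\[
r=1+\frac1B,\quad \lambda=\frac1{2B},\quad \eta=\frac1{C_0B},\quad Q=e^{14C_0n},\quad R=e^{2(28C_0+18)Bn}.
\]
We take $C=200(28C_0+18)$. The hypotheses then give
\begin{equation}\label{eq:sizes}
n\ge1,\qquad B\le4n,\qquad 2K|\cA|^H\le e^n,\qquad e^{n/\eta}\le R,\qquad e^{200Bn}\le R\le N^{1/100}.
\end{equation}
All numerical comparisons below follow from \eqref{eq:sizes}.

\subsection{The null process}

Let $z_k=(x_k,\omega_k)$, $k\le K$, be independent. Each consists of a context and an independent noise variable as in \eqref{eq:noise}. In the null process the agent receives $\zeta_k=\zeta(\omega_k,\mathbf a_k)$, where $\mathbf a_k$ is its own action sequence. We write $\E_0$ for expectation under this process, and all probabilities below refer to it. In the true process with parameter $\theta$, the contexts and trajectories up to time $k$ have density
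\[
\prod_{t\le k}L_{\zeta_t}(f_\theta(x_t))
\]
with respect to their null law. Throughout this proof, $L$ and $i_k=i_\nu(\zeta_k)$ are formed from the fixed belief $\nu$.

Attach a counter to the agent. It starts at zero, and episode $k$ adds $\lceil K(i_k-\tau)_+\rceil/K$ to it. When it reaches $n+1$ or more, it enters an absorbing dead state. Let $Y_k$ consist of $W_k$ and the counter, and let $\chi_k$ indicate that the counter is alive after episode $k$. Then $Y_k$ is a function of $(Y_{k-1},z_k)$, and
\begin{equation}\label{eq:counter}
\chi_k=1\ \Rightarrow\ \sum_{t\le k}(i_t-\tau)_+\le2n,\qquad
\chi_k=0\ \Rightarrow\ \sum_{t\le k}(i_t-\tau)_+\ge n .
\end{equation}

Let $L'_\zeta=\min\{L_\zeta,e^B\}$ and $L_k'(\theta)=L'_{\zeta_k}(f_\theta(x_k))$. Define functions of $(Y_k,\theta)$ by $\ell_0=\tilde\ell_0=1$ and
\[
\tilde\ell_k=\chi_k\,\E_0[\ell_{k-1}L_k'\mid Y_k],\qquad \ell_k=\tilde\ell_k\,\one[\tilde\ell_k\le R].
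\]
We fix nonnegative measurable versions. By induction, $\ell_k(\cdot,\theta)$ is at most the density of the true law of $Y_k$ under $\theta$ with respect to its null law. In particular, $\E_0\av{\ell_k}\le1$.

\subsection{Three estimates}

Call a context $x$ \emph{typical} for $G:\Theta\to[0,\infty)$ if
\[
\sum_\mu\big|\av{G\,\one[f_\cdot(x)=\mu]}-\nu(\mu)\av G\big|\le N^{-1/8}\|G\|_\infty .
\]
In that case, simultaneously for all functions $\phi$ on the support of $\nu$,
\begin{equation}\label{eq:typical}
\big|\av{G\,\phi(f_\cdot(x))}-\nu(\phi)\av G\big|\le N^{-1/8}\|G\|_\infty\|\phi\|_\infty .
\end{equation}

\begin{claim}\label{cl:typical}
For fixed $G$, a random context is atypical with probability at most $N^{-1/2}$.
\end{claim}

\begin{proof}
By pairwise independence, the term indexed by $\mu$ has second moment at most $\nu(\mu)\|G\|_\infty^2/N$. By Cauchy--Schwarz, the sum has second moment at most $|\nu|\,\|G\|_\infty^2/N$. Markov's inequality gives the bound $|\nu|N^{-3/4}\le N^{-1/2}$.
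\end{proof}

For a trajectory $\zeta$, define two numbers and two functions on the support of $\nu$:
\[
\kappa_\zeta=\max\{i_\nu(\zeta),\tau\},\quad
b_\zeta=\min\{e^{C_0\kappa_\zeta},2e^B\},\quad
w_\zeta=(2L'_\zeta-b_\zeta)_+,\quad
\bar w_\zeta=e^{\min\{\tau,1\}}w_\zeta .
\]

\begin{claim}\label{cl:mult}
If $C_0$ is a sufficiently large absolute constant, then $\nu(\bar w_\zeta^{\,r})\le1$ and $\bar w_\zeta\le e^{3B}$ for all $\zeta$.
\end{claim}

\begin{proof}
We drop the subscript $\zeta$. The second bound holds because $\bar w\le2e^{B+1}$. Since $r\le2$ and $\kappa\ge\tau$, the first follows from $\nu(w^r)\le e^{-2\min\{\kappa,1\}}$, which we now prove.

Let $\psi(l)=l\log l-l+1\ge0$. This function increases on $[1,\infty)$, so $\nu(\psi(L'))\le\nu(\psi(L))\le\kappa$. Also $\nu(L')\le1$, and $(2l)^r\le4el$ for $0\le l\le e^B$.

For $s\in[1,3/2]$, let $\phi_s(l)=(2l-s)_+^r$. There is an absolute constant $c$ such that
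\begin{equation}\label{eq:taylor}
\phi_s(l)\le\phi_s(1)+\phi_s'(1)(l-1)+c\,\psi(l)\qquad(0\le l\le e^B).
\end{equation}
Indeed, on $|l-1|\le1/8$ we have $\phi_s''\le32$ and $\psi''\ge8/9$, while $\psi(1)=\psi'(1)=0$. Outside that interval, $\phi_s(l)-\phi_s(1)-\phi_s'(1)(l-1)\le4el+4$, and $\psi(l)/(1+l)$ is bounded below by a positive absolute constant.

Let $\kappa_0=1/(2c+4)$ and $C_0=\max\{4/\kappa_0,8e^3\}$. If $\kappa\le\kappa_0$, put $s=1+(c+2)\kappa$, so that $s\le\min\{3/2,b\}$. Since $\phi_s'(1)\ge0$, inequality \eqref{eq:taylor} gives
\[
\nu(w^r)\le\nu(\phi_s(L'))\le(2-s)+c\kappa=1-2\kappa\le e^{-2\kappa}.
\]
Now let $\kappa>\kappa_0$. If $b=2e^B$, then $w=0$. Otherwise $w>0$ requires $L'>e^{C_0\kappa}/2$, and there $\psi(L')\ge L'(C_0\kappa-2)\ge L'C_0\kappa/2$. Hence $\nu(w^r)\le4e\,\nu(L'\one_{w>0})\le8e/C_0\le e^{-2}$.
\end{proof}

For an index $j$ and an action sequence $\mathbf a$, let $\bar w_{j,\mathbf a}(\theta)=\bar w_{\zeta(\omega_j,\mathbf a)}(f_\theta(x_j))$. The next claim bounds all products of these functions at once, including products chosen after seeing the data. Its last step is in the spirit of entropy proofs of Chang's inequality \cite{imr}.

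\begin{claim}\label{cl:product}
Fix $t$, and let $G:\Theta\to[0,R]$ be determined by $z_1,\dots,z_{t-1}$. With probability at least $1-N^{-1/4}$, the following holds for every $J\subseteq\{t,\dots,K\}$, every choice of action sequences $(\mathbf a^j)_{j\in J}$, and every $y\ge1$:
\[
\Big\langle G\,\one\Big[\prod_{j\in J}\bar w_{j,\mathbf a^j}\ge y\Big]\Big\rangle
\le(\av G+1)\big(e\,y^{-1-\lambda}+6BKN^{-1/16}\big).
\]
\end{claim}

\begin{proof}
Condition on $z_1,\dots,z_{t-1}$ and on all the $\omega_j$. Put $\Lambda=N^{1/16}$ and $m=\av G+1$.

\emph{A greedy procedure.} A \emph{list} is a sequence of distinct indices from $\{t,\dots,K\}$, in any order, each with an action sequence. Process a list as follows, starting from the function $Z\equiv1$. Accept the next entry $(j,\mathbf a)$ if $x_j$ is typical for $GZ\one[Z\le\Lambda]$, and reject it otherwise. On acceptance, multiply $Z$ by $\bar w_{j,\mathbf a}^{\,r}$ at the points where $Z\le\Lambda$. By \eqref{eq:typical} and Claim~\ref{cl:mult}, an acceptance increases $\av{GZ}$ by at most $N^{-1/8}R\Lambda e^{6B}\le1/K$. So $\av{GZ}\le m$ at the end.

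\emph{Every list has few rejections.} In a fixed list, each context is independent of those before it. By Claim~\ref{cl:typical}, any $v$ specified entries are all rejected with probability at most $N^{-v/2}$. There are at most $(2K|\cA|^H)^l\le e^{nl}$ ways to choose a list of length $l$ and a subset of its entries. Hence the probability that some list has more than a fraction $\eta$ of its entries rejected is at most
\[
\sum_{v\ge1}Ke^{nv/\eta}N^{-v/2}\le N^{-1/4}.
\]
Assume from now on that no such list exists.

\emph{Choosing the order.} Fix $J$, the action sequences and $y$, and abbreviate the factors to $\bar w_j$. Let $E=\{\theta:\prod_J\bar w_j(\theta)\ge y\}$ and $\beta=\av{G\one_E}$. We may assume $\beta>6BKm/\Lambda$. Let $\mathbb Q$ be the probability measure on $\Theta$ proportional to $G\one_E$, and put $c_j=\E_{\mathbb Q}\log\bar w_j$. These numbers are finite, and $\sum_Jc_j\ge\log y$.

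List the indices with $c_j>0$ in decreasing order of $c_j$, and let $J'$ be the accepted set. Every prefix is itself a list, so at least a fraction $1-\eta$ of every prefix is accepted. Summation by parts gives $\sum_{J'}c_j\ge(1-\eta)\log y$.

On $E$, the final function $Z$ satisfies
\[
r\sum_{j\in J'}\log\bar w_j\le\log Z+6BK\,\one[Z>\Lambda].
\]
This is an equality where $Z\le\Lambda$, and elsewhere it follows from $\bar w_j\le e^{3B}$. Since $\E_{\mathbb Q}Z\le m/\beta$, the inequalities of Jensen and Markov yield
\[
r(1-\eta)\log y\le\log\frac m\beta+\frac{6BKm}{\beta\Lambda}\le\log\frac m\beta+1 .
\]
As $r(1-\eta)\ge1+\lambda$, we get $\beta\le e\,m\,y^{-1-\lambda}$.
\end{proof}

\subsection{The likelihood of the memory stays flat}

\begin{claim}\label{cl:flat}
For every $k\le K$, the truncated mass $D_k:=\E_0\av{\tilde\ell_k-\ell_k}$ is at most $2e^{-9n}$.
\end{claim}

\begin{proof}
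Let $h=\one[\tilde\ell_k>R]$, a function of $(Y_k,\theta)$. Then
\begin{equation}\label{eq:Dk}
D_k=\E_0\av{\tilde\ell_kh}\ge R\,\E_0\av h .
\end{equation}

\emph{Step 1: the backward recursion.} Put $g_k=h$, $b_t=b_{\zeta_t}$ and $w_t(\theta)=w_{\zeta_t}(f_\theta(x_t))$. For $t=k,\dots,1$, let $G_t=\ell_{t-1}g_t$ and define
\[
g_{t-1}'=\begin{cases}
g_t&\text{if $x_t$ is typical for $G_t$},\\
b_tg_t&\text{if $x_t$ is atypical and }\av{G_tL_t'}\le b_t\av{G_t}\quad(\text{a \emph{scalar} step}),\\
w_tg_t&\text{otherwise}\quad(\text{a \emph{sample} step}).
\end{cases}
\]
Then set $g_{t-1}=g_{t-1}'\one[g_{t-1}'\le R/2]$. Thus $0\le g_t\le R/2$ and $g_{t-1}'\le e^BR$ always. In all three cases,
\[
\av{G_tL_t'}\le\av{\ell_{t-1}g_{t-1}'}+e^BR^2N^{-1/8}.
\]
In the first case this follows from \eqref{eq:typical} and $\nu(L'_{\zeta_t})\le1$. In the second it holds by definition. In the third, $\av{G_tw_t}\ge2\av{G_tL_t'}-b_t\av{G_t}\ge\av{G_tL_t'}$.

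The function $g_t$ is determined by $Y_t$ and $z_{t+1},\dots,z_k$, and the latter variables are independent of $z_1,\dots,z_t$. Therefore $\E_0\av{\tilde\ell_tg_t}=\E_0[\chi_t\av{G_tL_t'}]$. Using $\ell_{t-1}\le\tilde\ell_{t-1}$, we obtain
\begin{equation}\label{eq:back}
\E_0\av{\tilde\ell_tg_t}\le\E_0\av{\tilde\ell_{t-1}g_{t-1}}
+e^BR\;\E_0\av{\ell_{t-1}\one[g_{t-1}'>R/2]}+e^BR^2N^{-1/8}.
\end{equation}

\emph{Step 2: there are few scalar steps.} Fix $t$, and let $J_1$ and $J_2$ be the scalar and sample steps in $\{t,\dots,k\}$. We show that, with probability at least $1-1/N$,
\begin{equation}\label{eq:few}
|J_1|\le12M+\eta|J_2| .
\end{equation}
This is the only place where the size of the memory is used.

Let $S$ be the set of episodes in the dictionary $\cD_k$. The \emph{description} of a run consists of the register and the counter at time $k$, the sets $S,J_1,J_2$, and the action sequences of the episodes in these sets. The counter has at most $e^{2n}$ values. The set $S$ with its action sequences has at most $e^{nM}$ values. So the number of descriptions with $|J_1|=j_1$ and $|J_2|=j_2$ is at most
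\[
N^Me^{2n}e^{nM}e^{n(j_1+j_2)}\le N^{2M}e^{n(j_1+j_2)} .
\]

Fix a candidate description. Condition on all the $\omega_j$ and on the contexts with indices in its set $S\cup J_2$. By \eqref{eq:noise}, these data determine a candidate value of $Y_k$, and hence of $h$. They also determine candidates for $b_j$, $j\in J_1$, and for $w_j$, $j\in J_2$. Running the recursion with the step types prescribed by the description gives fixed functions $\hat g_k,\dots,\hat g_t$.

If the actual run has this description, then $g_j=\hat g_j$ for $t\le j\le k$. In particular, $x_j$ is atypical for $\ell_{j-1}\hat g_j$ for every $j\in J_1\setminus S$. Reveal the remaining contexts in increasing order of time. The function $\ell_{j-1}\hat g_j$ is known before $x_j$ is revealed. By Claim~\ref{cl:typical}, the description therefore occurs with probability at most $N^{-(j_1-M)/2}$.

If $j_1>12M+\eta j_2$, then $e^{n(j_1+j_2)}\le e^{2nj_1/\eta}\le N^{j_1/8}$ and $N^{5M/2}\le N^{5j_1/24}$. The total probability of this pair $(j_1,j_2)$ is thus at most $N^{-j_1/6}\le N^{-2}$. Summing over at most $(K+1)^2$ pairs proves \eqref{eq:few}.

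\emph{Step 3: the test function is rarely large.} Suppose that \eqref{eq:few} holds. We claim that
\begin{equation}\label{eq:dom}
g_{t-1}'\le Q\prod_{j\in J_2}\bar w_{j,\mathbf a_j}.
\end{equation}
If $\chi_k=0$, then $h=0$ and there is nothing to prove. Otherwise \eqref{eq:counter}, \eqref{eq:few} and $\tau M=n$ give
\[
\prod_{j\in J_1}b_j\le\exp\big(C_0(\tau|J_1|+2n)\big)\le Q\,e^{(\tau/B)|J_2|}.
\]
If $\tau\le B$, then $\tau/B\le\min\{\tau,1\}$, and \eqref{eq:dom} follows from the definition of $\bar w$. If $\tau>B$, then $b_j\ge e^B\ge L_j'$ for all $j$. In that case $J_2$ is empty, and \eqref{eq:dom} again follows.

Apply Claim~\ref{cl:product} with $G=\ell_{t-1}$ and $y=R/(2Q)$. On the exceptional events use $\ell_{t-1}\le R$. Since $\E_0\av{\ell_{t-1}}\le1$,
\[
\E_0\av{\ell_{t-1}\one[g_{t-1}'>R/2]}\le2e(2Q/R)^{1+\lambda}+12BKN^{-1/16}+2RN^{-1/4}.
\]
After multiplication by $e^BR$, the first term is at most
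\[
8e\cdot e^BQ^2R^{-\lambda}\le e^{4n}\,e^{4n}\,e^{28C_0n}\,e^{-(28C_0+18)n}=e^{-10n}.
\]
All other error terms in \eqref{eq:back} add up to at most $R^3N^{-1/16}\le e^{-10n}$.

\emph{Step 4: conclusion.} Sum \eqref{eq:back} over $t$. Since $g_0$ vanishes wherever $h$ does, $g_0\le(R/2)h$. By \eqref{eq:Dk},
\[
D_k\le\E_0\av{g_0}+2Ke^{-10n}\le D_k/2+e^{-9n}.
\]
As $D_k$ is finite, the claim follows.
\end{proof}

\subsection{From flatness to regret}

Let $\varepsilon_k=\E_0(\chi_k-\av{\ell_k})_+$, so that $\varepsilon_0=0$. We have
\[
\chi_k-\av{\tilde\ell_k}=\chi_k\,\E_0\big[\chi_{k-1}-\av{\ell_{k-1}L_k'}\,\big|\,Y_k\big].
\]
Apply Jensen's inequality, and then Claim~\ref{cl:typical} and \eqref{eq:typical} with $G=\ell_{k-1}$. Use also $(\chi-uv)_+\le(\chi-u)_++1-v$, which holds for $\chi\in\{0,1\}$, $u\ge0$ and $v\in[0,1]$. The result is
\[
\varepsilon_k\le\varepsilon_{k-1}+D_k+\E_0[1-\nu(L'_{\zeta_k})]+e^BRN^{-1/8}+N^{-1/2}.
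\]
By the definition of $B$, either $L'=L$ or $e^B\ge K^3|\nu|$. In the second case, $L'_\zeta(\mu)\ne L_\zeta(\mu)$ requires $\nu(\mu)<e^{-B}$. Since $\E_0L_{\zeta_k}(\mu)=1$, in both cases $\E_0[1-\nu(L'_{\zeta_k})]\le K^{-3}$. Claim~\ref{cl:flat} now gives $\varepsilon_k\le\varepsilon_{k-1}+2K^{-3}$, so $\varepsilon_k\le2K^{-2}$ for all $k\le K$.

The policy $\pi_k$ is a function of $(Y_{k-1},x_k)$, and $\ell_{k-1}$ is dominated by the true density of $Y_{k-1}$. So the Bayes regret of episode $k$ is at least
\begin{align*}
\E_0\av{\ell_{k-1}\,\Delta(f_\cdot(x_k),\pi_k)}
&\ge\E_0[\chi_{k-1}\Delta(\nu,\pi_k)]-\varepsilon_{k-1}-RN^{-1/8}-N^{-1/2}\\
&\ge\E_0[\chi_{k-1}\Delta(\nu,\pi_k)]-3K^{-2}.
\end{align*}
Here \eqref{eq:typical} applies even though $\pi_k$ depends on $x_k$, because it holds for all $\phi$ at once.

Under the null process, the conditional mean of $(i_k-\tau)_+$ given $(Y_{k-1},x_k)$ is $I_\tau(\nu,\pi_k)$. By \eqref{eq:hard}, the total Bayes regret is therefore at least
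\[
\E_0\sum_{k=1}^K\chi_{k-1}\big(\delta+\gamma(i_k-\tau)_+\big)-\frac3K .
\]
If the counter survives, the sum is at least $K\delta$. If it dies, the sum is at least $\gamma n$ by \eqref{eq:counter}. This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $n=\log N$ and $\tau=n/M$. Let
\[
F(\gamma)=\sup_{|\nu|\le N}\inf_\pi[\Delta(\nu,\pi)-\gamma I_\tau(\nu,\pi)],
\]
so that $\cR=\inf_\gamma\{KF(\gamma)+\gamma n\}$. Point masses show that $F\ge0$, and clearly $F\le1$.

\emph{Upper bound.} Fix a problem, $\gamma\ge0$ and $\epsilon>0$. Finitely many local models occur in the problem, and the beliefs on them with at most $N$ atoms form a compact set. For each $\pi$, the function $\Delta-\gamma I_\tau$ is continuous on this set by dominated convergence. The open sets on which it is less than $F(\gamma)+\epsilon$, one for each $\pi$, form a cover. A finite subcover gives a measurable decision rule with $\Delta\le F(\gamma)+\epsilon+\gamma I_\tau$. By Lemma~\ref{lem:upper}, \algo{} with this rule has regret at most $KF(\gamma)+K\epsilon+\gamma n$. Take the infimum over $\gamma$ and $\epsilon$.

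\emph{Lower bound.} We may assume $\cR>0$. For $\gamma=\cR/(2n)$, the definition of $\cR$ gives $KF(\gamma)\ge\cR/2$. So for every $0\le\delta<\cR/(2K)$, some belief with at most $e^n$ atoms satisfies \eqref{eq:hard}. Apply Lemma~\ref{lem:lower} to a pairwise independent family of size $N'$ with this marginal, and let $\delta\uparrow\cR/(2K)$. This gives $\Reg(K,N',M)\ge\cR/2-3/K$. \qed

\section{Proofs of the Corollaries}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $\tau=(\log N)/M$. Since $I_0\le I_\tau+\tau$, the regret is at most $\sum_k\E\sqrt{\Gamma(I_\tau(\nu_k,\pi_k)+\tau)}$. Jensen's inequality and Lemma~\ref{lem:upper} give the first statement.

For $A$ arms with rewards in $[0,1]$, Russo and Van Roy \cite{rvr} show that the squared one-step regret of posterior sampling is at most $A/2$ times the information gained about the optimal arm. That information is at most $I_0$, so we may take $\Gamma=A/2$. Together with the trivial bound $K$, this proves the upper bound in the second statement.

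For the lower bound, put $n=(\log N)/C$ and $\epsilon=\min\{1/2,\sqrt{An/M}\}$. Let $\nu$ be uniform on $A$ models. In model $j$, arm $j$ has mean $(1+\epsilon)/2$ and the other arms have mean $1/2$. If arm $a$ gives the outcome $s$, coded as $\pm1$, then
\[
L(j)=\frac{1+s\epsilon\one[j=a]}{1+s\epsilon/A}\le e,\qquad
i_\nu\le\mathrm{Var}_\nu(L)\le\frac{\epsilon^2}A\cdot\frac{1-1/A}{(1-1/(2A))^2}\le\frac nM .
\]
Hence $B(\nu)=1$ and $I_{n/M}=0$. Also $\Delta(\nu,\pi)\ge\epsilon/4$ for all $\pi$. Lemma~\ref{lem:lower} with large $\gamma$ gives regret at least $K\epsilon/4-3/K$. This is at least $K\epsilon/8$, because $K\epsilon\ge4$ and $K\ge8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
The agent observes $y=\mu+\xi$ whichever action it takes. The function $\cF$ is the integral of the decreasing rearrangement of $\sigma(\xi)^2$. It is therefore nondecreasing and concave, with $\cF(0)=0$.

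\emph{Lower bound.} Put $n=(\log N)/C$, $\tau=n/M$ and $\epsilon^2=n/(4K\cF(M/K))$. By concavity, $\epsilon^2\le n/(4M\cF(1))$. So for large $C_\varphi$ we have $\epsilon\le1/4$ and $\varphi(\epsilon)\ge\varphi(0)/2$. Let $\nu$ be uniform on $\{-\epsilon,\epsilon\}$. Then $L\le2$, so $B(\nu)=1$, and $\Delta(\nu,\pi)=\epsilon$ for all $\pi$.

Write $\varphi_\pm(y)=\varphi(y\mp\epsilon)$, and let $\bar\varphi$ be their average. Bounding KL by $\chi^2$ and then using Cauchy--Schwarz gives
\[
\bar\varphi(y)\,i_\nu(y)\le\big(\sqrt{\varphi_+(y)}-\sqrt{\varphi_-(y)}\big)^2
\le\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\epsilon^2(\sigma^2\varphi)(y+u)\,du .
\]
Also $\varphi(y+u)\le4\bar\varphi(y)$ for $|u|\le\epsilon$. This follows from monotonicity when $|y|\ge\epsilon$, and from $\varphi(\epsilon)\ge\varphi(0)/2$ when $|y|<\epsilon$. Integrating over $y$,
\[
I_\tau(\nu,\pi)\le\E\big(\epsilon^2\sigma(\xi)^2-\tau/4\big)_+
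\le\sup_q\big\{\epsilon^2\cF(q)-\tau q/4\big\}\le\frac n{4K}.
\]
The last step uses $\cF(q)\le(1+qK/M)\cF(M/K)$. So \eqref{eq:hard} holds with $\delta=\epsilon/2$ and $\gamma=2\epsilon K/n$, and the regret is at least $K\epsilon/2-3/K$. Since $K\epsilon\ge\sqrt{Kn/(4\cF(1))}$, this is at least $K\epsilon/4$ when $C_\varphi$ is large.

\emph{Upper bound.} Now put $n=\log N$ and $\tau=n/M$, and take $C_\varphi\ge8$, so that $\tau\le1/8$. Let $q_0=\bar\Phi(1/4)$ and $q=q_0M/K$. Choose $t\ge1/4$ with $\bar\Phi(t)=q$.

Let $\nu$ be any belief and $\mu_0$ a median of it. For independent $\mu,\tilde\mu\sim\nu$, posterior sampling has
\[
\Delta\le2\,\E|\mu-\tilde\mu|\le4\,\E|\mu-\mu_0|.
\]
By symmetry we may assume $\Delta\le8\,\E(\mu-\mu_0)_+$. Let $E$ be the event $y>\mu_0+t$, let $q_\mu$ be its probability under $\mu$, and put
\[
\bar q=\E q_\mu,\qquad v=\E(\sqrt{q_\mu}-\sqrt q)^2 .
\]
For $\mu\ge\mu_0$ we have $\mu-\mu_0\le2t$, and so $q_\mu-q\ge\varphi(t)(\mu-\mu_0)$. Consequently
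\begin{equation}\label{eq:regv}
\Delta\le\frac{8\,\E|q_\mu-q|}{\varphi(t)}\le\frac{8(2\sqrt{qv}+v)}{\varphi(t)} .
\end{equation}

By convexity of KL and its Hellinger lower bound,
\[
\E[i_\nu\one_E]\ge\bar q\,\KL\big(\nu(\cdot\mid E)\,\|\,\nu\big)\ge\E(\sqrt{q_\mu}-\sqrt{\bar q})^2\ge\mathrm{Var}(\sqrt{q_\mu})\ge v/2 .
\]
The last step holds because $\sqrt q$ is a median of $\sqrt{q_\mu}$, and a median is within one standard deviation of the mean. Since $\bar q\le2q+2v$,
\[
I_\tau\ge v/2-\tau\bar q\ge v/4-2\tau q .
\]
By Lemma~\ref{lem:upper}, the expectation of $v$, averaged over the $K$ episodes, is at most $4n/K+8\tau q\le12n/K$. Apply Jensen's inequality to \eqref{eq:regv}, and use $n/K\le q/q_0$. The regret is then $O(\sqrt{Knq}/\varphi(t))$. By \eqref{eq:regular} and $\cF(q)\ge q_0\cF(M/K)$, this is $O(\sqrt{Kn/\cF(M/K)})$.

\emph{The entries of Table~\ref{tab:noise}.} For logistic noise, $|\sigma|\le1$ and $\varphi(t)\asymp\bar\Phi(t)$ on $t\ge1/4$. For Gaussian noise, $|\sigma(t)|=|t|$ and $\varphi(t)\asymp t\,\bar\Phi(t)$ on $t\ge1/4$. For the third law, at distance $z$ from an endpoint we have $\varphi\asymp z^\beta$, $\bar\Phi\asymp z^{\beta+1}$ and $|\sigma|\asymp1/z$, so $\cF(\bar\Phi)\asymp z^{\beta-1}$. In each case this gives \eqref{eq:regular} and the stated order of $\cF$.
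\end{proof}

\end{document}
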